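\documentclass[a4paper,oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{How Biased are a Learner's Mistakes?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Markov learner is trained on a stationary binary source and then predicts
its next bits. Ratsaby (2009) stated that, at the times when the learner
predicts $0$, its frequency of mistakes is with high probability within an
explicit $\epsilon$ of $\beta=\PP(X_t=1)$. That statement cannot be proved at
full strength, because it is false: we give examples that meet all its
hypotheses and violate its conclusion with probability arbitrarily close to
$1$. We prove a corrected statement in a few lines. It has an additional bias
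term, which vanishes for independent bits and whose coefficient is optimal. In
place of $\epsilon$ it has a term that does not involve the learner's order,
the training length or the spectral gap, and that is smaller than $\epsilon$
throughout the range covered by the original argument.
\end{abstract}

\maketitle

\section{Overview}

Let $X_1,X_2,\ldots$ be a stationary binary Markov source of order $k^*$, with
transition matrix $T$ on $\{0,1\}^{k^*}$, and put $\beta=\PP(X_t=1)$. A learner
of order $k$ remembers at time $t$ only the state
\[
S_t=(X_{t-k+1},\ldots,X_t)\in\{0,1\}^k .
\]
The following problem was posed by Ratsaby \cite{R09}.

\emph{Estimation problem}: The learner reads $m\ge k$ training bits and forms a
rule $\hat d:\{0,1\}^k\to\{0,1\}$. At each test time $m<t\le m+n$ it offers
$Y_t=\hat d(S_{t-1})$ as its guess for $X_t$. Call $t$ \emph{selected} if
$Y_t=0$, and let $\nu$ be the number of selected times. A guess of $0$ is wrong
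exactly when $X_t=1$, so the frequency of mistakes at these times is
\[
\bar\xi=\frac1\nu\sum_{t\text{ selected}}X_t .
\]
When $\nu$ is at least a given integer $\ell\geq 1$, how far can $\bar\xi$ be
from $\beta$?

The main theorem of \cite{R09} gives a bound that tends to $0$ as
$\ell\to\infty$. But a successful learner guesses $0$ just when a $1$ is
unlikely. For instance, if the source repeats its last bit with probability
$3/4$, then $\beta=1/2$, whereas under the optimal rule $\bar\xi\to1/4$. This
does not yet refute the theorem, which has a side condition requiring the
training to be imperfect. We show below that the bias survives that condition.
So we do not prove the theorem as stated. We disprove it, and give a short
proof of a corrected form.

\section{Introduction}

We first recall the learner and the statement of \cite{R09}. For
$s=(s_1,\ldots,s_k)$ let $m_s$ count the times $k\le t\le m$ with $S_t=s$. The
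learner estimates $p(1|s)=\PP(X_{t+1}=1\mid S_t=s)$ by
\[
\hat p(1|s)=\frac{\#\{k\le t<m:\ S_t=s,\ X_{t+1}=1\}}{m_s},
\]
and sets $\hat d(s)=1$ exactly when $\hat p(1|s)>\frac12$. Nothing below
depends on what it does when $m_s=0$.

\emph{Problem setting}: Fix $0<\delta<1$. In \cite{R09} the matrix $T$ is
ergodic and reversible, $\lambda$ is its second largest eigenvalue, and
$\gamma=(1-\max\{0,\lambda\})/(1+\max\{0,\lambda\})$. Let $\mu_s$ be the
probability that a Binomial$(m_s,p(1|s))$ variable is above $m_s/2$ if
$p(1|s)<\frac12$, or below $m_s/2$ if $p(1|s)>\frac12$. Put
\begin{gather*}
\mu=2^{-k}\sum_s\mu_s,\qquad
\rho=2^{-k}\sum_s e^{-2m_s(\frac12-p(1|s))^2},\qquad
u=\sqrt{2^{2-k}\ln(2/\delta)},\\
a=u+\rho,\qquad
\epsilon^2=\frac1{2\ell\gamma}\Bigl(2^k a\ln\frac ea+\ln\frac8\delta\Bigr).
\end{gather*}
The side condition is the lower bound on $k$ assumed in \cite{R09}. After
rearranging, it reads
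\begin{equation}\label{side}
u\le(2e-1)\mu .
\end{equation}
Theorem 1 of \cite{R09} then asserts that
\begin{equation}\label{claim}
\PP\bigl(\eqref{side}\text{ holds},\ \nu\ge\ell,\
|\bar\xi-\beta|>\epsilon\bigr)\le\delta .
\end{equation}
Since $\mu$ and $\nu$ are random, one could also read the theorem as
conditional on the counts $m_s$ or on $\nu\ge\ell$. Each such reading implies
\eqref{claim}. The argument in \cite{R09} uses a Hamming ball of rules with
radius $2^ka\le 2^k$, so it is confined to the range $a\le1$.

That argument takes each selected bit to have mean $\beta$, and expands a
moment generating function as though the selected times were fixed in advance.
In fact they depend on the preceding bits. To allow for this, define
\[
p_t=\PP(X_t=1\mid X_1,\ldots,X_{t-1}),\qquad
\bar\beta=\frac1\nu\sum_{t\text{ selected}}p_t,\qquad
\epsilon_0=\sqrt{\frac{\ln(2/\delta)}{2\ell}},
\]
and let $\Delta$ be the least constant such that $|p_t-\beta|\le\Delta$ almost
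surely for all $t$. Our first result is the corrected bound.

\begin{thm}\label{Th1}
For every stationary binary source, with probability at least $1-\delta$,
either $\nu<\ell$ or
\[
|\bar\xi-\bar\beta|\le\epsilon_0
\qquad\text{and}\qquad
|\bar\xi-\beta|\le\Delta+\epsilon_0 .
\]
In the setting of \cite{R09}, $\epsilon_0<\epsilon$ whenever $a\le e$.
\end{thm}

Thus for $a\le e$ the assertion \eqref{claim} becomes true if we replace
$\beta$ by $\bar\beta$, or $\epsilon$ by $\Delta+\epsilon$. Our second result
shows that neither the term $\Delta$ nor a restriction on $a$ can be omitted.

\begin{thm}\label{Th2}
The assertion \eqref{claim} is false. More precisely:
\begin{enumerate}
\item[(i)] Let $0<\delta<1$ and $0<\eta<\frac14$. There are an ergodic
reversible source of order $1$ and integers $k,m,n,\ell$ such that, with
probability at least $1-3\eta$, all $m_s$ are positive, \eqref{side} holds,
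$a\le1$, $\nu\ge\ell$, and
\[
\beta-\bar\xi>(1-4\eta)\Delta>\epsilon .
\]
\item[(ii)] If $a>e$ is allowed, \eqref{claim} can fail even for independent
bits.
\end{enumerate}
\end{thm}

Some remarks are in order.
\begin{enumerate}
\item Theorem \ref{Th1} needs neither \eqref{side} nor reversibility, and
$\epsilon_0$ does not depend on $k$, $m$ or $\gamma$. The proof applies to any
learner whose guesses depend only on earlier bits.

\item For independent bits $\Delta=0$, so for $a\le e$ we recover the bound of
\cite{R09} and improve it. For dependent bits we recover it whenever $a\le1$
and $\epsilon\ge2\Delta$. Indeed, $a\le 1$ gives
$2^ka\ln(e/a)\ge2^ku^2=4\ln(2/\delta)$, and hence $\epsilon\ge2\epsilon_0$.

\item Under the hypotheses of \cite{R09},
\[
\Delta=|\lambda|\max\{\beta,1-\beta\}.
\]
To see this, note that an irreducible $T$ must allow the transition
$0\cdots00\to0\cdots01$. The reverse transition is impossible for $k^*\ge2$, so
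reversibility forces $k^*=1$. A two-state chain has
$p_t=\beta+\lambda(X_{t-1}-\beta)$ for $t\geq2$.

\item The argument in \cite{R09} analyses the joint law of the estimates
$\hat p(1|s)$, takes a union bound over the likely rules, and adapts the
spectral proof of Le\'on and Perron \cite{LP}. We need none of these steps.
It suffices that $Y_t$ is known before $X_t$ is drawn.

\item Our tool, Lemma \ref{lem}, is not new. It is the exponential method of
Hoeffding \cite{H} and Azuma \cite{A}, with a random normalization in the style
of de la Pe\~na \cite{dlP}; see also \cite[Appendix A]{GM} and
\cite[Section 4.3]{HRMS}. We prove it in full. Ratsaby studied the problem
experimentally in \cite{R09b} and returned to it in \cite{R15,R19}. Theorem
\ref{Th2} concerns only the statement in \cite{R09}, and we make no claim about
those papers.
\end{enumerate}

\section{Proof of Theorem \ref{Th1}}

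We bound the deviation along an arbitrary selection rule that does not look
ahead.

\begin{lem}\label{lem}
For $1\le t\le N$ let $I_t\in\{0,1\}$ be a function of $X_1,\ldots,X_{t-1}$.
Put $V=\sum_tI_t$ and $D=\sum_tI_t(X_t-p_t)$. Then for all $x,\ell>0$,
\[
\PP\bigl(V\ge\ell,\ |D|>xV\bigr)\le2e^{-2\ell x^2}.
\]
\end{lem}

\begin{proof}
For $p\in[0,1]$ the function $\psi(\theta)=\ln(1-p+pe^\theta)-p\theta$
satisfies $\psi(0)=\psi'(0)=0$ and $\psi''=q(1-q)\le\frac14$, where
$q=pe^\theta/(1-p+pe^\theta)$. So $\psi(\theta)\le\theta^2/8$ for all real
$\theta$. Given $X_1,\ldots,X_{t-1}$, both $I_t$ and $p_t$ are constants, and
therefore
\[
\exp\bigl\{I_t\bigl(\theta(X_t-p_t)-\theta^2/8\bigr)\bigr\}
\]
has conditional mean at most $1$. Multiplying these factors and averaging over
$X_N,X_{N-1},\ldots,X_1$ in turn gives
\[
\EE\exp\{\theta D-\theta^2V/8\}\le1 .
\]
Take $\theta=\pm4x$. On the event $\{V\ge\ell,\ \pm D>xV\}$ the exponent
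exceeds $4x^2V-2x^2V\ge2\ell x^2$. By Markov's inequality each of these two
events has probability at most $e^{-2\ell x^2}$.
\end{proof}

Let $I_t=0$ for $t\le m$ and $I_t=1-\hat d(S_{t-1})$ for $m<t\le m+n$. The rule
$\hat d$ is a function of the first $m$ bits, so the lemma applies, with
$V=\nu$ and $D=\nu(\bar\xi-\bar\beta)$. The choice $x=\epsilon_0$ gives the
first inequality of the theorem. The second follows from
$|\bar\beta-\beta|\le\Delta$. Finally, if $a\le e$ then $a\ln(e/a)\ge0$, and
since $\gamma\le1$ we get $\epsilon>\epsilon_0$. \qed

\section{Proof of Theorem \ref{Th2}}

For (i) we use a weakly dependent source. We train long enough for the learner
to be right at most states, but not so long that \eqref{side} fails.

Define $c>0$ by $2e^{-c^2/2}=\eta^2$, and let $\Phi$ be the standard normal
distribution function. Fix $k$ so large that $u\le\frac12\Phi(-4c)$. For a
large integer $h$, let the source repeat its last bit with probability
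$\frac12+c/\sqrt h$, and let $m=2^{k+1}h$. This source is ergodic and
reversible, with
\[
\beta=\tfrac12,\qquad \Delta=c/\sqrt h,\qquad \lambda=2\Delta,\qquad
p(1|s)=\tfrac12+(2s_k-1)\Delta .
\]
We take $h$ large enough that $2/h\le\Delta\le\frac14$. Write
$\pi(s)=\PP(S_t=s)$.

\emph{The hypotheses hold}: As $h\to\infty$ we have $\pi(s)\to2^{-k}$, so
$\EE m_s/h\to2$. The $j$-step transition probabilities of the source are
$(1\pm\lambda^j)/2$. Hence for $j\ge1$ the indicators of $S_t=s$ and
$S_{t+k-1+j}=s$ have covariance $\pm\pi(s)^2\lambda^j\le2^{-j}$. Bounding the
covariances of overlapping windows by $1$, we get
$\operatorname{Var}m_s\le(2k+1)m=O(h)$. By Chebyshev's inequality the event
\[
G=\{h<m_s\le4h\text{ for all }s\}
\]
has probability tending to $1$.

On $G$ we have $\rho\le e^{-2c^2}<\frac12$, and $u\le\frac14$, so $a\le1$.
Also, the distance of $m_s/2$ from the mean of the Binomial$(m_s,p(1|s))$ law,
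measured in standard deviations, is
\[
\frac{\Delta\sqrt{m_s}}{\sqrt{1/4-\Delta^2}}\le\frac{4c}{\sqrt{1-4\Delta^2}}
=4c+o(1).
\]
By the Berry--Esseen theorem \cite[Section XVI.5]{F}, a standardized
Binomial$(j,p)$ variable with $\frac14\le p\le\frac34$ has distribution
function within $C/\sqrt j$ of $\Phi$, for an absolute constant $C$. Thus
$\mu_s\ge\Phi(-4c)-o(1)$, uniformly on $G$. We now fix $h$ so large that
$\PP(G)\ge1-\eta$ and $\mu\ge u$ on $G$. Then \eqref{side} holds on $G$.

\emph{The learner mostly repeats the last bit}: Fix $s$, and let $I_t$ indicate
that $k<t\le m$ and $S_{t-1}=s$. This picks $m_s$ or $m_s-1$ training bits,
each with $p_t=p(1|s)$. On $G$ there are at least $h$ of them, and their
average is within $1/m_s<\Delta/2$ of $\hat p(1|s)$. If $\hat d(s)\ne s_k$ then
$|\hat p(1|s)-p(1|s)|\ge\Delta$, so this average is more than $\Delta/2$ from
$p(1|s)$. Lemma \ref{lem} gives
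\[
\PP\bigl(G,\ \hat d(s)\ne s_k\bigr)\le2e^{-h\Delta^2/2}=\eta^2 .
\]
Let $W=\pi\{s:\hat d(s)\ne s_k\}$. Then $\EE(W\mathbf 1_G)\le\eta^2$, and by
Markov's inequality
\begin{equation}\label{good}
\PP(G,\ W\le\eta)\ge1-2\eta .
\end{equation}

\emph{The selected bits are biased}: Condition on a training sequence in the
event \eqref{good}. For $b=0,1$ put $w_b=\pi\{s:\hat d(s)=0,\ s_k=b\}$. Then
$W=(\frac12-w_0)+w_1$, and both summands are nonnegative, so
\[
w_0-w_1\ge\tfrac12-\eta,\qquad \tfrac14<w_0+w_1\le\tfrac12+\eta .
\]
Let $n=4\ell$ and $\ell\to\infty$. The windows $(S_{t-1},X_t)$ form a finite
irreducible Markov chain. By the ergodic theorem their empirical distribution
converges almost surely to the stationary one, from any initial state.
Therefore $\nu/n\to w_0+w_1>\frac14$ and
\[
\beta-\bar\xi\ \longrightarrow\
\frac12-\frac{w_0(\frac12-\Delta)+w_1(\frac12+\Delta)}{w_0+w_1}
=\Delta\,\frac{w_0-w_1}{w_0+w_1}
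\ge\Delta\,\frac{1-2\eta}{1+2\eta}>(1-4\eta)\Delta ,
\]
while $\epsilon\to0$. For large $\ell$, then, the inequalities $\nu\ge\ell$ and
$\beta-\bar\xi>(1-4\eta)\Delta>\epsilon$ hold with conditional probability at
least $1-\eta$. There are finitely many training sequences, so one $\ell$
serves for all of them. With \eqref{good} this proves (i), and choosing
$3\eta<1-\delta$ contradicts \eqref{claim}.

\emph{Independent bits}: For (ii) take $k=8$, $\delta=2e^{-300}$, $\ell=400$
and $n=408$. Suppose first that the bits are independent and fair, and define
$\mu_s$ as for $p(1|s)<\frac12$. Then $\gamma=\rho=1$ and
\[
u=2.165\ldots<\tfrac12(2e-1),\qquad a=3.165\ldots,\qquad
\epsilon^2=0.222\ldots<\tfrac14 .
\]
As $m\to\infty$ we have $\mu\to\frac12$ almost surely, so \eqref{side} holds
strictly with probability tending to $1$.

Let $z$ be the all-zero state. We have $\hat d(z)=0$ whenever
\[
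M=\sum_{t=9}^m\mathbf 1\{S_{t-1}=z\}(2X_t-1)\le0 .
\]
The summands are bounded, stationary, $8$-dependent and centered, and
$\operatorname{Var}M=(m-8)/256$. Such a sum is asymptotically normal \cite{HR},
so $\PP(M\le0)\to\frac12$. Fix $m$ such that, with probability above $\frac14$,
all $m_s$ are positive, \eqref{side} holds strictly and $\hat d(z)=0$.

If in addition all $408$ test bits are $0$, then $\nu\ge400$ and
$|\bar\xi-\beta|=\frac12>\epsilon$. So the probability in \eqref{claim} exceeds
$2^{-410}>\delta$. For each of the finitely many data sequences, its
probability and the values of $\mu$ and $\epsilon$ are continuous as
$\beta\uparrow\frac12$. The violation therefore persists for independent bits
with $\beta$ slightly below $\frac12$, where $\mu_s$ is exactly as defined in
\cite{R09}. \qed

\end{document}
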